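# How Much Can Tuning Help Entropy Balancing? The Worst-Case Error with Noisy Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy balancing reweights a treatment group until its covariate means lie within a tolerance of a target. Kaul and Kim (2025) tune this tradeoff from the data, and obtain nearly root-$n$ guarantees for noiseless linear outcomes. We determine how much of this survives additive noise. Assume $d$ bounded covariates with $\log d=o(n/\log^2 n)$, strict overlap, and an $\ell_1$-bounded linear outcome model. Then the worst-case root mean squared error of optimally tuned entropy balancing is asymptotic to an explicit constant divided by $\log n$. The lower bound needs only one covariate, and holds even if an oracle who knows the estimand picks the tolerance. An explicit deterministic tolerance attains it.

The logarithmic rate persists for well-conditioned covariates when $\log n\le d=o(n)$. Irrelevant covariates, however, improve it. If $m\le n/\log n$ independent random signs are appended to polynomially many covariates, the worst-case rate becomes $1/\max\{\log n,\sqrt m\}$. These limits belong to entropy balancing: quadratic balancing is nearly root-$n$ in the same model.

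## 1 Introduction

Weighting is a common way to make the treated participants of an observational study resemble the whole sample. Entropy balancing (Hainmueller, 2012) chooses a probability vector $W$ on the treated participants by solving

$$\min_W\ \mathrm{KL}(W\|U)\quad\text{s.t.}\quad \mathrm{Imb}(W):=\Big\|\sum_{\text{treated }i}W_iX_i-\widehat M\Big\|_\infty\le\tau. \tag{1}$$

Here $U$ is the uniform distribution, $\widehat M$ is the covariate mean of the whole sample, and $\tau$ is a tolerance. The penalized form is

$$\min_W\ \mathrm{Imb}(W)+\lambda\,\mathrm{KL}(W\|U). \tag{2}$$

Kaul and Kim (2025) ask how $\tau$ or $\lambda$ should be set. Their flexible covariate balancing (FBAL) optimizes the regularization together with the weights, and uses the outcomes to do so. The KL divergence is their leading case. When outcomes are exactly linear, with coefficients of $\ell_1$ norm at most $k$, their confidence interval has radius $O(k\log d/\sqrt n)$ under overlap. They leave additive noise to standard techniques, and show by simulation that tuning can outperform fixed regularization.

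This raises two questions. Can their rate be extended to noisy outcomes? How much could a better tuning rule gain? We answer both for the KL divergence, in the worst case and with the exact constant.

### 1.1 Our Contributions

Let the covariates lie in $[-1,1]^d$, with $\log d=o(n/\log^2n)$. Let the noise variance be at most $\sigma^2$, and let the propensity score lie in $[\gamma,1-\gamma]$. Define

$$R=\frac{1-\gamma}{\gamma},\qquad c_R=\max_{0\le t\le\log R}\ t\tanh\frac{\log R-t}{4}. \tag{3}$$

Section 4 shows that the best worst-case error over all tuning rules, and a tolerance attaining it, are

$$\text{error}\sim\frac{2k\sigma}{\sqrt{4k^2+\sigma^2}}\cdot\frac{c_R}{\log n},\qquad \tau=\frac{2\sigma^2}{4k^2+\sigma^2}\cdot\frac{c_R}{\log n}.$$

Any fixed amount of noise therefore turns a polynomial rate into a logarithmic one. To first order, data-driven tuning has no worst-case advantage.

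Section 5 gives two further results.

- **Irrelevant covariates help.** For polynomially bounded $d$, appending $m\le n/\log n$ independent random signs changes the rate to $1/\max\{\log n,\sqrt m\}$. Kaul and Kim regard irrelevant features as a weakness of balancing. For entropy balancing they are also a remedy.
- **Good conditioning helps only in very low dimension.** Suppose the covariance eigenvalues lie between a small constant and one, and $1\ll d\ll n$. Then the rate is $n^{-1/2+o(1)}$ if and only if $d=o(\log n)$.

## 2 Previous Work

### 2.1 Balancing Analyses

Zhao and Percival (2017) prove that exact entropy balancing is consistent at a fixed distribution if either the outcome model or the propensity model is correct. For the outcome model they show $\sum_iW_i^2\to0$. Wang and Zubizarreta (2020) obtain root-$n$ results for approximate balancing, under conditions that include approximability of the propensity score. Tan (2020) treats a related augmented estimator with a misspecified propensity model. He assumes that the limit of the *fitted* propensity score is bounded below. We assume this only of the true score.

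For quadratic penalties, as in stable balancing weights (Zubizarreta, 2015), polynomial rates follow by comparison with inverse-propensity weights (Athey et al., 2018; Kallus, 2020). Hirshberg et al. (2019), Armstrong et al. (2020) and Yang et al. (2026) analyze such bias–variance tradeoffs more finely. We know of no earlier sharp worst-case rate for the tuned program (1).

### 2.2 Extreme Weights

It is well known that exponential calibration and misspecified propensity models can produce very large weights (Deville and Särndal, 1992; Kang and Schafer, 2007). The closest negative result we know is due to Schennach (2007). She shows that empirical likelihood can lose root-$n$ consistency under misspecification with unbounded moment functions. In her analysis, exponential tilting is the well-behaved alternative. Our lower bounds concern exponential tilting itself, with bounded covariates and every tolerance. The mechanism resembles condensation in statistical physics, where one site absorbs the excess of a constrained sum (Evans et al., 2006).

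### 2.3 Regularization by Noise

Kobak et al. (2020) show that random covariates act as a ridge penalty in minimum-norm regression. Section 5.2 establishes a related effect for balancing. Its upper bound is a low-$M^*$ argument (Pajor and Tomczak-Jaegermann, 1986), combined with the known width of a KL ball (Kakade et al., 2008). Its lower bound uses a representation in the style of Kashin (1977).

## 3 Preliminaries

There are $n$ i.i.d. participants $(X_i,T_i,Y_i(1))$, of whom $n_1$ are treated. The outcome $Y_i(1)$ is observed when $T_i=1$. The estimand is $\mu_1=\mathbb E\,Y(1)$, and $\widehat M=\frac1n\sum_iX_i$.

### 3.1 Mathematical Notation

Let $W^\tau$ be the unique solution of (1). An infeasible $\tau$ is raised to the smallest feasible value. We call $\{W^\tau:\tau\ge0\}$ the *path*, and write $\hat\mu_1^\tau=\sum_iW_i^\tau Y_i(1)$. Weighted sums run over the treated participants, and are zero if there are none. We abbreviate $\ell=\log n$ and $W(A)=\sum_{i\in A}W_i$.

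Suppose $W$ minimizes an objective that depends on the weights only through imbalance and divergence. Suppose also that the objective is nondecreasing in the first and strictly increasing in the second. Then $W$ is on the path, because otherwise $W^{\mathrm{Imb}(W)}$ would improve on it.

This covers (2). It also covers FBAL, whose objective, with its other variables fixed, has the form

$$\max_{z=\pm1}\{a_z\,\mathrm{Imb}(W)+b_z\}+\lambda\,\mathrm{KL}(W\|U),\qquad a_z\ge0,\quad\lambda>0.$$

The coefficients may depend arbitrarily on the outcomes. So any adaptation of FBAL to noise that keeps this form is covered, as is every other tuning rule, by the following benchmark.

**Task 3.1 (Limit of tuning).** For a class $\mathcal P$ of distributions, determine the oracle risk

$$\mathcal R_n(\mathcal P)=\sup_{P\in\mathcal P}\Big(\mathbb E_P\inf_{\tau\ge0}(\hat\mu_1^\tau-\mu_1)^2\Big)^{1/2}.$$

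### 3.2 Assumptions

Fix $k,\sigma>0$ and $\gamma\in(0,\frac12)$. Let $\mathcal P_d$ be the class of distributions satisfying the next two assumptions.

**Assumption 3.2 (Noisy linear outcomes).** $X\in[-1,1]^d$ and $Y(1)=v_*^\top X+\xi$, where $\|v_*\|_1\le k$, $\mathbb E[\xi\mid X,T]=0$ and $\mathbb E[\xi^2\mid X,T]\le\sigma^2$.

**Assumption 3.3 (Overlap).** The propensity score $e(X)=\mathbb P(T=1\mid X)$ lies in $[\gamma,1-\gamma]$.

As in Kaul and Kim (2025), no model is imposed on $e$.

### 3.3 A Naive Error Bound

Let $W$ depend only on covariates and treatments, and let $\hat\mu_1$ be its estimate. Condition on these variables and use $\mathrm{Var}(v_*^\top\widehat M)\le k^2/n$. This gives

$$\mathbb E(\hat\mu_1-\mu_1)^2\le k^2\Big(\sqrt{\mathbb E\,\mathrm{Imb}(W)^2}+n^{-1/2}\Big)^2+\sigma^2\,\mathbb E\|W\|_2^2. \tag{4}$$

Let $W_i^*\propto1/e(X_i)$ be the normalized inverse-propensity weights. Their largest ratio is at most $R$. Hence $1/R\le n_1W_i^*\le R$ and $\mathrm{KL}(W^*\|U)\le\log R$. Put $\eta=\mathrm{Imb}(W^*)$. Then

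$$\mathbb P(\eta>y)\le2(d+1)e^{-\gamma^2ny^2/8},\qquad\mathbb P(n_1<\gamma n/2)\le e^{-\gamma^2n/2}. \tag{5}$$

To see this, let $X_{i0}=1$ and $S_j=\frac1n\sum_i(T_i/e(X_i)-1)X_{ij}$. The signed imbalance of coordinate $j$ equals $S_j-S_0\sum_iW_i^*X_{ij}$, so $\eta\le2\max_{0\le j\le d}|S_j|$. Both bounds now follow from Hoeffding's inequality.

The minimizer of $k^2\mathrm{Imb}(W)^2+\sigma^2\|W\|_2^2$ does at least as well on that objective as $W^*$. By (4) and (5), its error is $O(\sqrt{\log(2d)/n})$. The same comparison for entropy balancing controls only $\mathrm{KL}(W\|U)$, which permits a single weight of order $1/\log n$. The question is whether the optimizer can be forced to use such a weight.

## 4 Worst-Case Analysis

**Theorem 4.1.** Let $d=d_n\ge1$ satisfy $\log d=o(n/\log^2n)$.

**(a)** For each $s\in(0,2c_R]$,
$$\lim_{n\to\infty}\ell^2\sup_{P\in\mathcal P_d}\mathbb E\big(\hat\mu_1^{s/\ell}-\mu_1\big)^2=k^2s^2+\sigma^2(c_R-s/2)^2.$$

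**(b)** Fix a law $\nu$ with mean zero and variance at most $\sigma^2$. There are distributions $P_n\in\mathcal P_d$, whose noise has law $\nu$ independently of $(X,T)$, and random variables $\xi_*\sim\nu$, such that
$$\ell\,\inf_{\tau\ge0}|\hat\mu_1^\tau-\mu_1|\ \ge\ c_R\min\{2k,(-\xi_*)_+\}-o_P(1).$$

**(c)** The oracle risk satisfies
$$\lim_{n\to\infty}\ell\,\mathcal R_n(\mathcal P_d)=\frac{2k\sigma\,c_R}{\sqrt{4k^2+\sigma^2}}.$$
This limit is attained by the deterministic tolerance $s_*/\ell$, where $s_*=2\sigma^2c_R/(4k^2+\sigma^2)$.

### 4.1 Intuition

Take one covariate. Almost everyone has one of two values, at distance of order $1/\ell$, and the larger value is underrepresented among the treated. There is also a treated outlier at constant distance.

Entropy weights have the form $e^{\theta X_i}$. Correcting the two proportions requires $\theta$ of order $\ell$, and such a tilt multiplies the outlier's weight by a power of $n$. Partway through the correction, the outlier takes over and supplies the rest of the required shift.

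A gap of order $1/\ell$ is then either left as bias or filled by one noisy observation. If that observation's noise has the same sign as the bias, no compromise helps. The constant $c_R$ measures the largest gap that overlap allows.

### 4.2 Proof of the Upper Bound

**Lemma 4.2.** Let $P,Q$ be strictly positive probability vectors on a finite set, with $\max_iP_i\le R\min_iP_i$. Then $\sum_i(P_i-Q_i)\log Q_i\le c_R$.

*Proof.* Write $P_i=r_i/\sum_jr_j$ with $r_i\in[1,R]$. As a function of one $r_i$, the sum is a ratio of affine functions, hence monotone. So we may assume that every $r_i\in\{1,R\}$. With $U$ uniform,

$$\sum_i(P_i-Q_i)\log Q_i=\mathrm{KL}(P\|U)-\mathrm{KL}(P\|Q)-\mathrm{KL}(Q\|U).$$

If $P=U$, this is nonpositive. Otherwise merge the indices into two classes, $B=\{i:r_i=R\}$ and its complement. Merging preserves the first divergence. By data processing, it cannot increase the other two.

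Let $p,q,u$ be the masses of $B$ under $P,Q,U$. After merging, the right side equals $t(p-q)$, where

$$t=\operatorname{logit}q-\operatorname{logit}u,\qquad\operatorname{logit}p-\operatorname{logit}q=\log R-t.$$

This is nonpositive unless $0<t<\log R$. Two probabilities whose logits differ by $y>0$ differ by at most $\tanh(y/4)$, with equality at logits $\pm y/2$. The claim follows from (3). ∎

The next bound is deterministic and does not involve $d$.

**Lemma 4.3.** Let $n_1\ge1$, $\tau>\eta$ and $L>R$. Put $W=W^\tau$, $H=\{i:n_1W_i>L\}$ and $h=W(H)$. Then

$$\Big(1-\frac RL\Big)h\le\Big(\frac{c_R}{\log(L/R)}-\frac{\tau-\eta}2\Big)_+,\qquad\|W\|_2^2\le h^2+\frac L{n_1}.$$

*Proof.* The second claim follows by splitting the sum at $H$. For the first, assume $H$ is nonempty.

The vector $W^*$ is positive and strictly feasible, so Lagrange multipliers exist. They give $\theta\in\mathbb R^d$ with

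$$g_i:=\log(n_1W_i)=\theta^\top X_i+\text{const},\qquad\theta^\top\Big(\widehat M-\sum_iW_iX_i\Big)=\tau\|\theta\|_1.$$

Some $g_i$ exceeds $\log L$ and some $g_i$ is nonpositive. Thus $2\|\theta\|_1\ge\log L$. By Hölder's inequality,

$$\frac{\tau-\eta}2\log L\le(\tau-\eta)\|\theta\|_1\le\sum_i(W_i^*-W_i)g_i. \tag{6}$$

Let $h^*=W^*(H)$, so that $h^*\le Rh/L$. On $H$ we have $W_i>W_i^*$ and $g_i>\log L$. These indices contribute at most $-(h-h^*)\log L$ to the last sum.

Let $P,Q$ be $W^*,W$ conditioned on the complement of $H$. The remaining indices contribute

$$(1-h^*)(\mathbb E_Pg-\mathbb E_Qg)+(h-h^*)\,\mathbb E_Qg.$$

Lemma 4.2 gives $\mathbb E_Pg-\mathbb E_Qg\le c_R$. Since $H$ holds the largest values of $g$,

$$\mathbb E_Qg\le\mathbb E_Wg=\mathrm{KL}(W\|U)\le\mathrm{KL}(W^*\|U)\le\log R.$$

So the right side of (6) is at most $c_R-(h-h^*)\log(L/R)$. Rearrange, using $\log L\ge\log(L/R)$. ∎

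Now take $\tau=s/\ell$, $L=n/\ell^3$, and a fixed $\varepsilon\in(0,s)$. By (5), the event $\{\eta\le\varepsilon/\ell,\ n_1\ge\gamma n/2\}$ fails with probability $o(\ell^{-2})$, uniformly over $\mathcal P_d$. On this event,

$$\ell\,\mathrm{Imb}(W^\tau)\le s,\qquad\ell^2\|W^\tau\|_2^2\le\big(c_R-(s-\varepsilon)/2\big)^2+o(1).$$

Off the event, the imbalance is at most 2 and $\|W^\tau\|_2\le1$. Apply (4) and let $\varepsilon\to0$. This proves the upper bound in (a). That bound is minimized at $s_*$, with value $4k^2\sigma^2c_R^2/(4k^2+\sigma^2)$. This proves the upper bound in (c).

### 4.3 Proof of the Lower Bound

**Construction.** We use the equality case of Lemma 4.2. Let $t\in(0,\log R)$ attain the maximum in (3). Define $u<q<p$ by

$$\operatorname{logit}p=-\operatorname{logit}q=\tfrac12(\log R-t),\qquad\operatorname{logit}u=\operatorname{logit}q-t.$$

Then $t(p-q)=c_R$ and $\operatorname{logit}u=\operatorname{logit}p-\log R$. Draw a scalar $x\in[0,1]$ as follows.

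- With probability $\ell^{1/4}/n$, the participant is an *outlier*, and $x$ is uniform on $[1-\ell^{-1/4},1]$.
- Otherwise, the participant is in cell $B$ with probability $p$, where $x=t/\ell$, or in cell $A$ with probability $1-p$, where $x=0$.

The propensity score is $\gamma$ on $B$ and $1-\gamma$ elsewhere. The first covariate is $2x-1$, and any others are zero. The outcome is $Y(1)=k(2x-1)+\xi$, with independent $\xi\sim\nu$. For large $n$, this distribution is in $\mathcal P_d$.

Below, statements hold with probability tending to one. All $o_P$ terms are uniform in $\tau$.

**The sample.** Let $\hat x$ be the mean of $x$ over the whole sample, and $\bar x$ its unweighted mean over the treated. A fraction $u+o_P(1)$ of the treated lie in $B$, and

$$\ell\,\mathbb Ex=tp+o(1),\qquad\ell\hat x=tp+o_P(1),\qquad\ell\bar x=tu+o_P(1).$$

The number of treated outliers is $N=(1-\gamma+o_P(1))\ell^{1/4}$. Denote the position, weight and noise of the largest by $x_*$, $W_*$ and $\xi_*$. Then $\xi_*\sim\nu$, independently of the covariates and treatments.

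Given $N$, the gap between the two largest treated outliers is below $\ell^{-3/4}$ with probability at most $N\ell^{-1/2}$. We may therefore assume that the gap is at least $\ell^{-3/4}$.

**The path.** Since $\bar x<\hat x<x_*$, exact balance is feasible. Every point of the path has the form $W_i\propto e^{\theta x_i}$ with $\theta\ge0$. Its weighted mean is

$$\tilde x=\max\{\hat x-\tau/2,\ \bar x\}\le\hat x. \tag{7}$$

In particular, the outliers have total weight $O_P(1/\ell)$. So $W_*$ is smaller than the total weight of $A\cup B$, which implies $e^{\theta x_*}\le ne^{\theta t/\ell}$. Hence $\theta\le(1+o(1))\ell$.

The tilt raises the log odds of $B$ against $A$ by $\theta t/\ell\le t+o(1)$. Therefore

$$W(B)\le q+o_P(1). \tag{8}$$

**Only one outlier matters.** Consider any treated outlier other than the largest. If $\theta\le\ell/2$, its weight is at most $\sqrt n/n_1$. If $\theta>\ell/2$, the gap bounds its weight by $e^{-\ell^{1/4}/2}$. Both bounds are eventually below $\ell^{-2}$. So these outliers contribute $o_P(1/\ell)$ to the total weight and to $\sum_iW_i\xi_i$.

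The weights are constant within $A$ and within $B$. The noise from these cells is thus bounded by the absolute values of two fixed sample averages, and is $O_P(n^{-1/2})$.

**The error.** Put $\Delta=\ell(\hat x-\tilde x)\ge0$ and $w=\ell W_*\ge0$. By (8), $\ell\tilde x\le tq+w+o_P(1)$. We obtain

$$\Delta+w\ge c_R-o_P(1),\qquad\ell(\hat\mu_1^\tau-\mu_1)=-2k\Delta+w\xi_*+o_P(1). \tag{9}$$

When $\xi_*<0$, both leading error terms are nonpositive. Their sum has magnitude at least $(\Delta+w)\min\{2k,-\xi_*\}$. This proves (b).

For (c), let $\xi=-2k$ with probability $\sigma^2/(4k^2+\sigma^2)$, and $\xi=\sigma^2/(2k)$ otherwise. This law has mean zero and variance $\sigma^2$. Part (b) gives

$$\liminf_{n}\ \ell^2\,\mathcal R_n(\mathcal P_d)^2\ge4k^2c_R^2\cdot\frac{\sigma^2}{4k^2+\sigma^2},$$

which matches the upper bound.

For (a), use the same noise law and $\tau=s/\ell$. Since $s/2\le c_R<t(p-u)$, equation (7) gives $\Delta=s/2$. Then (9) gives $w\ge c_R-s/2-o_P(1)$. Conditional on covariates and treatments, the mean squared error is at least

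$$4k^2(\tilde x-\mathbb Ex)^2+\sigma^2W_*^2\ \ge\ \ell^{-2}\big(k^2s^2+\sigma^2(c_R-s/2)^2-o_P(1)\big).$$

The left side is nonnegative, so this bound in probability yields the lower bound in expectation. ∎

## 5 Extensions of Main Analysis

### 5.1 Confidence Intervals

Let $\nu$ be uniform on $\{\pm\sigma\}$ in Theorem 4.1(b). With probability at least $\frac12-o(1)$, every estimate on the path misses $\mu_1$ by at least

$$(1-o(1))\,\frac{c_R\min\{2k,\sigma\}}{\log n}.$$

Consider any interval centered at an estimate on the path, with coverage $1-\alpha>\frac12$ over $\mathcal P_d$. Under $P_n$, its radius must be this large with probability at least $\frac12-\alpha-o(1)$. No sharpening of the PAC-Bayesian analysis can avoid this, because the center itself is that far from $\mu_1$.

### 5.2 Irrelevant Covariates

Give each participant $m$ additional covariates $Z_i\in\{\pm1\}^m$, uniform and independent of everything else. Call these *decoys*, and balance all $d+m$ covariates. Let $\mathcal P_{d,m}$ be the class obtained from $\mathcal P_d$ in this way. The analyst can generate the decoys.

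**Theorem 5.1.** There are constants $c,C>0$, depending only on $\gamma$, such that the following hold for large $n$.

**(a)** For all $d\ge1$ and $m\ge0$, solve (2) with $\lambda=\sqrt{\log(n(d+m))/n}$. Uniformly over $\mathcal P_{d,m}$, the root mean squared error is at most
$$C(k+\sigma)\lambda+\frac{C\sigma}{\max\{\log n,\sqrt m\}}.$$

**(b)** If $m=o(n)$, then
$$\mathcal R_n(\mathcal P_{d,m})\ge\frac{c\min\{k,\sigma\}}{\max\{\log n,\sqrt m\}}.$$

The bounds match up to constants when $d$ is polynomial in $n$ and $m\le n/\log n$. The first $\log^2n$ decoys leave the rate unchanged. With $n/\log n$ decoys, it improves to $\sqrt{\log n/n}$.

The reason is that a large weight on one participant unbalances every decoy. Cancelling a weight $h$ by adjusting the other participants costs divergence of order $mh^2$. The decoys thereby supply the quadratic penalty that the KL divergence lacks.

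### 5.3 Well-Conditioned Covariates

The covariate in Section 4.3 has vanishing variance. This feature is not essential. Let $\mathcal Q_d(\rho)$ consist of the distributions in $\mathcal P_d$ for which all eigenvalues of $\mathrm{Cov}(X\mid T=1)$ lie in $[\rho,1]$.

**Theorem 5.2.** There is $\rho_0(\gamma)>0$ with the following property. Fix $\rho\in(0,\rho_0]$, and let $d\to\infty$ with $d=o(n)$. Then, for large $n$,

$$c\min\{k,\sigma\}\min\Big\{\frac{e^{d/2}}{d\sqrt n},\frac1{\log n}\Big\}\le\mathcal R_n(\mathcal Q_d(\rho))\le C(k+\sigma)\Big(\sqrt{\frac{\log n}n}+\min\Big\{\frac{e^{Cd}}{\sqrt n},\frac1{\log n}\Big\}\Big),$$

where $c,C>0$ depend only on $\gamma$ and $\rho$.

So the worst-case error grows exponentially with the dimension until it reaches order $1/\log n$. Theorems 5.1 and 5.2 are proved in Appendices A and B.

## 6 Conclusion

With bounded covariates, noisy linear outcomes and strict overlap, tuning cannot make entropy balancing uniformly faster than $1/\log n$. Faster rates are available by using a quadratic penalty, or by adding decoys that imitate one.

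These are worst-case statements about the unaugmented weighted mean. The hard distributions vary with $n$, and their inverse propensity scores are not log-linear. They are therefore compatible with the existing asymptotic theory, and with the noiseless guarantees of Kaul and Kim. The remainders in our proof of Theorem 4.1 decay slowly, so its tolerance should not be read as a finite-sample prescription. We have not determined the exact constant in the presence of decoys.

## Appendix A. Upper Bounds for Section 5

We use two standard facts (see Boucheron et al., 2013). First, let $V,V_1,\dots,V_J$ be i.i.d. bounded symmetric vectors, and let $K$ be a bounded set. Symmetrization and contraction give

$$\mathbb E\sup_{y\in K}\Big(\mathbb E|V^\top y|-\frac1J\sum_j|V_j^\top y|\Big)\le\frac2J\,\mathbb E\sup_{y\in K}\sum_jV_j^\top y. \tag{10}$$

Second, a vector $\zeta$ of independent uniform signs satisfies Khintchine's inequality $\mathbb E|\zeta^\top y|\ge\|y\|_2/\sqrt3$.

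### A.1 Proof of Theorem 5.1(a)

Put $\kappa=\log R+4/\gamma$. Apply (5) with $d+m$ covariates. The event $\mathcal G=\{\eta\le4\lambda/\gamma,\ n_1\ge\gamma n/2\}$ fails with probability $O(n^{-2})$, so its complement is negligible in (4). On $\mathcal G$, comparing the solution $W$ of (2) with $W^*$ gives

$$\mathrm{Imb}(W)\le\kappa\lambda,\qquad\mathrm{KL}(W\|U)\le\kappa.$$

It remains to bound $\|W\|_2$ in two ways.

**Without the decoys.** Let $h$ be the total weight of $\{i:n_1W_i>\sqrt n\}$. Since $y\log y\ge-1$, we have $\kappa\ge h\ell/2-1$. Hence $\|W\|_2^2\le h^2+\sqrt n/n_1\le C/\ell^2$.

**With the decoys.** Let $m\ge1$ and condition on the treatments. Let $\zeta_1,\dots,\zeta_m\in\{\pm1\}^{n_1}$ be the decoy columns restricted to the treated. Define

$$K=\{Q:\mathrm{KL}(Q\|U)\le\kappa\},\qquad G=\sup_{Q\in K}\Big(\mathbb E|\zeta^\top Q|-\frac1m\sum_j|\zeta_j^\top Q|\Big).$$

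Put $S=m^{-1/2}\sum_j\zeta_j$. For $\beta>0$, the Donsker–Varadhan inequality and Jensen's inequality give

$$\mathbb E\sup_{Q\in K}S^\top Q\le\frac1\beta\Big(\kappa+\mathbb E\log\frac1{n_1}\sum_ie^{\beta S_i}\Big)\le\frac\kappa\beta+\frac\beta2.$$

Take $\beta=\sqrt{2\kappa}$. Then (10) gives $0\le\mathbb EG\le\sqrt{8\kappa/m}$. Replacing one column changes $G$ by at most $1/m$, so the Efron–Stein inequality gives $\mathrm{Var}\,G\le1/m$. Therefore $\mathbb EG^2\le(8\kappa+1)/m$.

Let $\widehat Z_j$ be the whole-sample mean of decoy $j$, so that $\mathbb E\widehat Z_j^2=1/n$. On $\mathcal G$ we have $W\in K$, and

$$\frac{\|W\|_2}{\sqrt3}\le G+\frac1m\sum_j|\zeta_j^\top W|\le G+\kappa\lambda+\frac1m\sum_j|\widehat Z_j|.$$

Thus $\mathbb E\|W\|_2^2\le C(1/m+\lambda^2)$. Insert the better of the two bounds into (4). ∎

### A.2 Upper Bound in Theorem 5.2

Use the estimator of A.1 with $m=0$. The bound with $1/\log n$ is already proved, so we may assume $d\le\log n$. Hoeffding's inequality, applied entrywise, shows that the treated sample covariance is at least $(\rho/2)I$ with probability $1-O(n^{-2})$. Work on this event and on $\mathcal G$.

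Write the imbalance in (2) as a maximum over the $\ell_1$ ball. A saddle point gives $g_i:=\log(n_1W_i)=\theta^\top X_i+\text{const}$, with

$$\|\theta\|_1\le1/\lambda,\qquad\theta^\top\Big(\widehat M-\sum_iW_iX_i\Big)\ge0.$$

Consequently, $\mathbb E_{W^*}g\ge\mathbb E_Wg-\eta/\lambda\ge-\kappa$.

Also $\mathbb E_Ug_+\le\mathbb E_Ue^g=1$, so $\mathbb E_{W^*}g_+\le R$ and $\mathbb E_{W^*}g_-\le R+\kappa$. It follows that $\mathbb E_U|g|\le C_1:=1+R(R+\kappa)$.

Since $\min g\le0\le\max g$, we have $\max|g|\le2\sqrt d\,\|\theta\|_2$. Hence

$$\frac\rho2\|\theta\|_2^2\le\mathbb E_Ug^2\le2C_1\sqrt d\,\|\theta\|_2.$$

This gives $\max|g|\le8C_1d/\rho$, and so $\|W\|_2^2\le\max_iW_i\le e^{8C_1d/\rho}/n_1$. Apply (4). ∎

## Appendix B. Lower Bounds for Section 5

Both bounds use one construction. We exhibit exactly balanced weights that rely on the outliers and have very small divergence. Every point of the path then has equally small divergence, so it cannot correct the confounding among the other participants.

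### B.1 A Common Construction

Let $b=\frac12-\gamma$ and $c_0=b^2/100$. Take sequences $a\to\infty$, $m=o(n)$ and $\omega\ge1/n$ with $a\omega\to0$. Put $\epsilon=c_0/a$ and $\pi=b\epsilon/20$. Draw $x$ and $T$ as follows.

| Cell | $x$ | Probability | Propensity score |
|---|---|---|---|
| $A$ | $0$ | $(1-\pi-\omega)/2$ | $1-\gamma$ |
| $B$ | $\epsilon$ | $(1-\pi-\omega)/2$ | $\gamma$ |
| $F$ | $-1$ | $\pi$ | $1/2$ |
| $O$ (outliers) | $1$ | $\omega$ | $1/2$ |

Then $\mathbb P(T=1)=\frac12$. Outside $O$, let $Z$ be uniform on $\{\pm1\}^m$ given $(x,T)$. On $O$, require only $\|Z\|_2\le a$. The covariate vector $X$ may be any linear function of $(x,Z)$. Let $N$ be the number of treated outliers.

**Lemma B.1.** With probability tending to one, the following holds. If $N\ge ne^{-2a}$, then for every $\tau\ge0$,
$$\sum_{i\notin O}W_i^\tau x_i\le\mathbb Ex-b\epsilon/2.$$

*Proof.* Work on the event $N\ge ne^{-2a}$, which implies $N\ge1$. We discard events of vanishing probability without comment.

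**Balancing $x$.** We have $\mathbb Ex^2=O(\epsilon)$, $\omega=o(\epsilon)$ and $n\epsilon\to\infty$. By Chebyshev's inequality, the population, whole-sample and treated means satisfy

$$\mathbb Ex=\epsilon/2-\pi+o(\epsilon),\qquad\hat x=\mathbb Ex+o_P(\epsilon),\qquad\bar x=\gamma\epsilon-\pi+o_P(\epsilon).$$

Let $U_O$ be uniform on the treated outliers, and put

$$W'=(1-w)U+wU_O,\qquad w=\frac{\hat x-\bar x}{1-\bar x}=(b+o_P(1))\epsilon.$$

These weights balance $x$ exactly. Since $b<\frac12$, they satisfy $W'(O)\le w+N/n_1\le\epsilon$.

The whole-sample and treated means of $Z$ have Euclidean norm $O_P(\sqrt{m/n}+a\omega)=o_P(1)$. So the residual $r=\frac1n\sum_iZ_i-\sum_iW_i'Z_i$ obeys $\|r\|_2\le wa+o_P(1)\le c_0$.

**Balancing $Z$.** Choose $J=\lfloor n/10\rfloor$ disjoint pairs of treated participants in $A$, without looking at $Z$. Let $V_j$ be the difference of the two $Z$ vectors in pair $j$.

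For unit $y$, Khintchine's inequality gives $\mathbb E|V_j^\top y|\ge\sqrt{2/3}$. Apply (10) to the Euclidean unit ball. Its right side is at most $2\sqrt{2m/J}\to0$, and the supremum on its left is nonnegative. By Markov's inequality,

$$\sum_j|V_j^\top y|\ge\frac J2\|y\|_2\quad\text{for all }y.$$

The left side is the support function of $\{\sum_j\alpha_jV_j:\|\alpha\|_\infty\le1\}$. This set therefore contains the ball of radius $J/2$. So $r=\sum_j\alpha_jV_j$ for some $\alpha$ with $\|\alpha\|_\infty\le2c_0/J$.

Add $\alpha_j$ to the weight of the first member of pair $j$, and subtract it from the second. The resulting $W''$ sums to one and balances $(x,Z)$ exactly. Outside $O$ it satisfies $|n_1W_i''-1|\le22c_0<1$, so it is a probability vector. It is feasible in (1) for every $\tau$.

**The divergence.** Write $\mathrm{KL}(W''\|U)=\frac1{n_1}\sum_i\varphi(n_1W_i'')$, where $\varphi(y)=y\log y-y+1$. Outside $O$, use $\varphi(y)\le(y-1)^2$. On $O$ we have $1\le n_1W_i''\le n/N\le e^{2a}$, and we use $\varphi(y)\le y\log y$. For every $\tau$, this gives

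$$\mathrm{KL}(W^\tau\|U)\le\mathrm{KL}(W''\|U)\le(22c_0)^2+2a\epsilon\le b^2/8.$$

By Pinsker's inequality, $W^\tau(B)\le U(B)+b/4=\gamma+b/4+o_P(1)$. Therefore

$$\mathbb Ex-\sum_{i\notin O}W_i^\tau x_i\ge\mathbb Ex-\epsilon W^\tau(B)\ge\epsilon\Big(b-\frac b{20}-\frac b4-o_P(1)\Big)\ge\frac{b\epsilon}2.\qquad∎$$

Now let $Y(1)=vx+\xi$ with $v>0$. The noise is a uniform sign times $\sigma$ on $O$, and zero elsewhere. Suppose the conclusion of Lemma B.1 holds, and that $\sum_{i\in O}W_i^\tau(v+\xi_i)\le0$ for all $\tau$. Then

$$\inf_{\tau\ge0}|\hat\mu_1^\tau-\mu_1|\ge\frac{vb\epsilon}2=\frac{bc_0}2\cdot\frac va. \tag{11}$$

### B.2 Proof of Theorem 5.1(b)

Take $a=\max\{\log n,\sqrt m\}$, $\omega=1/n$ and $v=\min\{k,\sigma\}$. The original covariates are $(x,0,\dots,0)$, and $Z$ is the vector of decoys. Then $\|Z\|_2=\sqrt m\le a$, and the distribution belongs to $\mathcal P_{d,m}$.

With probability tending to $e^{-1/2}/4$, there is exactly one treated outlier and its noise is $-\sigma$. In that case $N\ge ne^{-2a}$, and the outlier's outcome is nonpositive. So (11) holds with probability bounded away from zero. ∎

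### B.3 Lower Bound in Theorem 5.2

Take $m=d$, $a=\min\{d,\lfloor\log n\rfloor\}$ and $\omega=e^{-a}$. Set $Z=0$ on $O$. With $\bar Z=\frac1a\sum_{j\le a}Z_j$, define

$$X_j=\begin{cases}(x+Z_j-\bar Z)/3,&j\le a,\\ Z_j/3,&j>a,\end{cases}\qquad v=\frac{\min\{k,\sigma\}}{8\sqrt{n\omega}}.$$

Then $X\in[-1,1]^d$ and $x=\frac3a\sum_{j\le a}X_j$. The outcome model is linear, with $\|v_*\|_1=3v\le k$.

The matrix $\mathrm{Cov}(X\mid T=1)$ has eigenvalue $(1-\omega)/9$ with multiplicity $d-1$. Its remaining eigenvalue is $a\,\mathrm{Var}(x\mid T=1)/9$. For large $n$,

$$\pi/3\le\mathbb P(A\mid T=1)\,\mathbb P(F\mid T=1)\le\mathrm{Var}(x\mid T=1)\le\pi+\omega+\epsilon^2.$$

So all eigenvalues lie in $[\rho_0,1]$, where $\rho_0=bc_0/540$.

The count $N$ is binomial with mean $n\omega/2\ge\frac12$. By the Paley–Zygmund and Markov inequalities, $n\omega/4\le N\le16n\omega$ with probability at least $\frac1{12}-\frac1{32}$. On this event, $N\ge ne^{-2a}$.

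Given such an $N$, apply Paley–Zygmund to the squared sum of the treated outliers' noises. With probability at least $3/32$, their average is at most $-\sigma/(2\sqrt N)\le-v$.

The outliers have identical covariates, so uniqueness in (1) gives them equal weights for every $\tau$. Hence (11) holds with probability bounded away from zero, and

$$\mathcal R_n(\mathcal Q_d(\rho))\ge c\min\{k,\sigma\}\,\frac{e^{a/2}}{a\sqrt n}.$$

The last factor equals $e^{d/2}/(d\sqrt n)$ if $a=d$. Otherwise it is at least $e^{-1/2}/\log n$. ∎
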